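# Sharp Robustness and Optimal Smoothness for Learning Augmented Speed Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

In online speed scaling, a processor that draws power $s^\alpha$ at speed $s$ must meet the deadlines of arriving jobs with little energy. For uniform deadlines and a predicted workload, Bamas, Maggiori, Rohwedder and Svensson achieved cost $\min\{(1+\varepsilon)\mathrm{OPT}+O(\alpha/\varepsilon)^\alpha\,\mathrm{err},\ O(\alpha/\varepsilon)^\alpha\,\mathrm{OPT}\}$. We determine the best possible form of both terms as $\varepsilon\to0$. The optimal robustness of a $(1+\varepsilon)$-consistent algorithm is
$$(1+o(1))\,\frac1{\alpha^{\alpha}}\left(\frac{(\alpha-1)^2}{2\varepsilon}\right)^{\alpha-1},$$
for uniform and for general deadlines, with or without randomization. The optimal coefficient of $\mathrm{err}$ has order $\varepsilon^{1-\alpha/2}$ for $\alpha>2$ and stays bounded for $\alpha\le2$. One deterministic algorithm provides both guarantees.

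## 1 Introduction

An online algorithm that is given a forecast has to decide how far to rely on it. The framework of learning augmented algorithms [9, 10] asks for three things: a nearly optimal cost if the forecast is right (*consistency*), a bounded competitive ratio whatever the forecast (*robustness*), and a gradual transition as the error grows (*smoothness*). Optimal trade-offs are known for some basic problems, such as ski rental [12] and non-clairvoyant scheduling [5]. We study the question for energy minimization.

**Problem.** In the model of Yao, Demers and Shenker [13], jobs with deadlines arrive at a processor of adjustable speed. Power is a convex function $s^\alpha$ of the speed. A scheduler that expects a busy period should therefore finish its current jobs early, and this effort is wasted if the busy period never comes. Bamas, Maggiori, Rohwedder and Svensson [3] introduced predictions to this problem. Their main theorem, for jobs whose windows have equal length, gives cost at most
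$$\min\left\{(1+\varepsilon)\mathrm{OPT}+O(\alpha/\varepsilon)^\alpha\,\mathrm{err},\ \ O(\alpha/\varepsilon)^\alpha\,\mathrm{OPT}\right\}.$$
Here $\mathrm{err}$ is the $\alpha$-th power of the $\ell_\alpha$ distance between the real and the predicted workload.

**Contributions.** We improve both terms and prove matching lower bounds. Let
$$K_\alpha=\alpha^{-\alpha}\left(\frac{(\alpha-1)^2}{2}\right)^{\alpha-1},\qquad\text{so that}\quad K_2=\frac18,\quad K_3=\frac4{27}.$$

- *Robustness.* We obtain consistency $1+\varepsilon$ with robustness $(1+o(1))K_\alpha\varepsilon^{1-\alpha}$, even for general deadlines (Theorems 10 and 11). No randomized algorithm has a smaller constant, even for uniform deadlines (Theorem 12). For all $\alpha>1$ and $\varepsilon\le1$, our robustness is at most $O(1)^\alpha(\alpha/\varepsilon)^{\alpha-1}$.
- *Smoothness.* For uniform deadlines, the same algorithm lowers the coefficient of $\mathrm{err}$ from order $\varepsilon^{-\alpha}$ to order $\varepsilon^{-\max\{0,\,\alpha/2-1\}}$. This order is optimal (Theorem 13).

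Optimality refers to fixed $\alpha$ and $\varepsilon\to0$. We do not determine the exact trade-off at a fixed $\varepsilon$, and we report no experiments.

**Related work.** For general deadlines, [3] gives consistency $1+\varepsilon$ with robustness $O(\alpha^3/\varepsilon^2)^\alpha$. It also gives a deterministic lower bound on robustness of order $\varepsilon^{1-\alpha}$. Two later papers reach this exponent, with large constants.

Antoniadis, Jabbarzade Ganje and Shahkarami [1] treat general deadlines with known workloads and predicted windows. They obtain consistency $(1-\mu)^{1-\alpha}$ with robustness $2^{\alpha-1}\alpha^\alpha\mu^{1-\alpha}$. Our consistency and robustness bounds apply in their model as well. Their error measure is not comparable to ours.

Balkanski, Perivier, Stein and Wei [2] treat a broad class of energy objectives. For uniform deadlines they state robustness $O(4^{\alpha^2}\varepsilon^{1-\alpha})$. Their smoothness bound is of first order in the $\alpha$-th root of the error, which corresponds to a coefficient of order $\varepsilon^{1-\alpha}$.

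For the standard value $\alpha=3$ and $\varepsilon\to0$, the comparison is as follows.

| | Bamas et al. [3] | Later work | This paper (optimal) |
|---|---|---|---|
| Robustness, uniform deadlines | $O(\varepsilon^{-3})$ | $\sim432\,\varepsilon^{-2}$ [1] | $\sim\frac4{27}\varepsilon^{-2}$ |
| Robustness, general deadlines | $O(\varepsilon^{-6})$ | $\sim432\,\varepsilon^{-2}$ [1] | $\sim\frac4{27}\varepsilon^{-2}$ |
| Coefficient of $\mathrm{err}$ | $O(\varepsilon^{-3})$ | $O(\varepsilon^{-2})$ [2] | $\Theta(\varepsilon^{-1/2})$ |

Several of our ingredients come from earlier work. The division into a smooth algorithm and a robustification step, and the use of shortened windows, are from [3]. Switching phases when the optimum of the released jobs reaches a fraction of the predicted optimum is from [2]. Our smooth algorithm is model predictive control, and for an empty prediction it is the Optimal Available algorithm of [13]. Bounding the regret of such a controller through a perturbation bound is an established method; see Lin et al. [8]. The Hardy–Littlewood maximal inequality was used for speed scaling by Bansal, Kimbrel and Pruhs [4]. The main new ingredients are a throttling rule with a sharp analysis (Lemma 8) and the instance that matches it.

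## 2 Model and Preliminaries

**Problem definition.** Fix $\alpha>1$ and put $p=1-1/\alpha$. We write $\|\cdot\|$ for the $L^\alpha$ or $\ell_\alpha$ norm, and $x_+$ for $\max\{x,0\}$.

Job $j$ has a window $W_j=[r_j,d_j]$ of positive length and a real workload $w_j\ge0$. It is revealed at time $r_j$. We merge jobs with equal windows, so an instance is a finitely supported vector $w$ indexed by windows. A *schedule* consists of functions $s_j\ge0$ supported on $W_j$ with $\int s_j\ge w_j$. Surplus work can always be dropped online. The speed is $s=\sum_js_j$ and the cost is $\|s\|^\alpha$.

Let $\mathrm{OPT}(w)$ be the minimum cost and let $N(w)=\mathrm{OPT}(w)^{1/\alpha}$. The function $N$ is monotone. It is subadditive because schedules can be added.

In the case of *uniform deadlines* there are known integers $1\le D\le T$, and job $i\in\{0,\dots,T-D\}$ has window $[i,i+D]$. We call $[t,t+1)$ *slot* $t$. Sequences are extended by zero outside their range.

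**Prediction model and error measure.** As in [3], the algorithm receives a predicted instance $\hat w$ at time $0$. The real instance is $w$. We abbreviate $\mathrm{OPT}=\mathrm{OPT}(w)$, $N=N(w)$ and $\hat N=N(\hat w)$. An algorithm is *$c$-consistent* if its cost is at most $c\cdot\mathrm{OPT}$ whenever $w=\hat w$. It is *$r$-robust* if its cost is always at most $r\cdot\mathrm{OPT}$. We use two errors,
$$\mathrm{err}=\sum_i|w_i-\hat w_i|^\alpha\qquad\text{and}\qquad \mathrm{err}_*=\mathrm{OPT}(|w-\hat w|).$$
The first is the error of [3] for uniform deadlines. The second is a variant of the error of [2] and is defined for general deadlines. For uniform deadlines $\mathrm{err}_*\le\mathrm{err}$, as one sees by running each job in its first slot.

**Tools.** By convexity, all $x,y\ge0$ and $\eta>0$ satisfy
$$(x+y)^\alpha\le(1+\eta)^{\alpha-1}\left(x^\alpha+\eta^{1-\alpha}y^\alpha\right).\tag{1}$$
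We use four known facts. Infima over windows ignore sets of measure zero.

**Fact 1** ([13]). *Every instance has an optimal schedule whose speed $s^*$ is a step function and which processes job $j$ only at times $t$ with $s^*(t)=\inf_{W_j}s^*$.*

For a step function $h\ge0$ and any schedule $s$ of $w$, we have $\sum_jw_j(\inf_{W_j}h)^{\alpha-1}\le\int sh^{\alpha-1}$. Hölder's inequality and Fact 1 then give
$$\sum_jw_j\Big(\inf_{W_j}h\Big)^{\alpha-1}\le N(w)\,\|h\|^{\alpha-1},\qquad\text{with equality for }h=s^*.\tag{2}$$

**Fact 2** ([4]). *Without predictions, Optimal Available is $\alpha^\alpha$-competitive and BKP is $2(\alpha/(\alpha-1))^\alpha e^\alpha$-competitive.*

Let ON be the first of these algorithms if $\alpha\le5$ and the second otherwise. On any instance $w$, its speed has norm at most $5N(w)$.

**Fact 3** (shrinking lemma, [3, Appendix E]). *Let $0<\delta\le1$. Replacing every window by its first $\delta$-fraction multiplies the optimum by at most $\delta^{1-\alpha}$.*

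By reversing time, the same holds for the last $\delta$-fraction.

**Fact 4** (maximal inequality, [7]). *For a nonnegative sequence $e$, let $(Me)_t=\sup_{n\ge1}\frac1n\sum_{i=t}^{t+n-1}e_i$. Then $\|Me\|\le\|e\|/p$.*

## 3 Algorithm

We first give an algorithm with optimal smoothness. We then give a transformation that adds optimal robustness. The transformation needs one property of the algorithm it is applied to. Call an online algorithm *tame* if it does exactly $w_j$ work on each job $j$ and its speed $a$ always satisfies
$$\|a\|\le5\left(N^{1/\alpha}\hat N^{p}+N\right).$$

### 3.1 A Consistent and Smooth Algorithm

In this subsection the deadlines are uniform.

**Preparation.** We describe a schedule by its cumulative work, as is customary in optimal smoothing [11]. Define the *barriers*
$$L_k=\sum_{i\le k-D}w_i,\qquad U_k=\sum_{i<k}w_i,$$
and note that $L_T=U_T$. A *path from $(t,x)$* is a sequence $x_t=x,x_{t+1},\dots,x_T$ with $L_k\le x_k\le U_k$ for $k>t$. Its *slopes* are $\sigma_k=x_{k+1}-x_k$ and its cost is $\sum_k|\sigma_k|^\alpha$. Let $V_t(x)$ be the minimum cost, with $V_T=0$. The function $V_t$ is convex on $\mathbb R$, and the optimal path is unique by strict convexity.

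If $x\le U_t$, the optimal path is nondecreasing, because taking running maxima keeps a path feasible and does not raise its cost. A nondecreasing path from $(0,0)$ gives a schedule of the same cost: run at speed $\sigma_k$ in slot $k$ and serve the jobs in order of release. Conversely, by Jensen's inequality, a schedule without surplus work gives a path of no greater cost. Hence $V_0(0)=\mathrm{OPT}$.

Varying a single coordinate shows that an optimal path satisfies, for $t<k<T$,
$$x_k>L_k\ \Rightarrow\ \sigma_k\ge\sigma_{k-1},\qquad\quad x_k<U_k\ \Rightarrow\ \sigma_k\le\sigma_{k-1}.\tag{3}$$

**The online algorithm.** Let $x_t$ be the work done before time $t$. At time $t$, the algorithm REPLAN forms the workload $(w_0,\dots,w_t,\hat w_{t+1},\hat w_{t+2},\dots)$ and its barriers $L^t_k,U^t_k$. It computes the optimal path from $(t,x_t)$ for these barriers, which we call the *plan*. Its speed $s_t$ in slot $t$ is the first slope of the plan. The barriers at $k=t+1$ are the real ones, so the resulting schedule is feasible.

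**Analysis.** The first slope of an optimal path is stable under changes to the barriers.

**Claim 5.** *Consider the optimal paths from a common point $(t,x)$ for two workloads. Suppose that at every $k>t$ their lower barriers differ by at most $(k-t)m$, and so do their upper barriers. Then the first slopes differ by at most $m$.*

*Proof.* Mark the second path with primes, and suppose that $\sigma_t-\sigma'_t>m$. Let $k>t$ be the first index with $\sigma_k-\sigma'_k\le m$, or let $k=T$ if there is none. Then $x_k-x'_k>(k-t)m$. This implies $x_k>L_k$ and $x'_k<U'_k$. The first inequality rules out $k=T$. Now (3) gives $\sigma_k-\sigma'_k\ge\sigma_{k-1}-\sigma'_{k-1}>m$, a contradiction. ∎

**Theorem 6.** *If $\alpha\le2$, the cost of REPLAN is at most $\mathrm{OPT}+\alpha p^{-\alpha}\,\mathrm{err}$. If $\alpha>2$, then for every $\zeta\in(0,1]$ it is at most $(1+\zeta)\mathrm{OPT}+(4\alpha)^\alpha\zeta^{1-\alpha/2}\,\mathrm{err}$.*

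*Proof.* Let $e_i=|w_i-\hat w_i|$ and $m_t=(Me)_{t+1}$. At time $k>t$, the barriers $L^t_k,U^t_k$ differ from the real ones by at most $\sum_{t<i<k}e_i\le(k-t-1)m_t$.

Let $v_t$ be the first slope of the optimal path from $(t,x_t)$ for the real barriers. The cost of REPLAN minus $\mathrm{OPT}$ equals $\sum_tA_t$, where
$$A_t=s_t^\alpha+V_{t+1}(x_{t+1})-V_t(x_t)=s_t^\alpha-v_t^\alpha+V_{t+1}(x_t+s_t)-V_{t+1}(x_t+v_t).$$
The last step is forced, so $A_{T-1}=0$. Let $t\le T-2$.

Move only the starting point of the optimal path from $(t+1,x_{t+1})$. The resulting cost is a differentiable upper bound on $V_{t+1}$ that is exact at $x_{t+1}$. Since $V_{t+1}$ is convex, it has the same derivative there, namely $-\alpha v_{t+1}^{\alpha-1}$. Convexity now yields
$$A_t\le\alpha\left(s_t^{\alpha-1}-v_{t+1}^{\alpha-1}\right)(s_t-v_t).$$

We bound both factors. Let $s'$ be the second slope of the plan made at time $t$. Claim 5, applied at $(t,x_t)$ and at $(t+1,x_{t+1})$, gives $|s_t-v_t|\le m_t$ and $|s'-v_{t+1}|\le m_t$.

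- If $s_t>v_t$, then $x_{t+1}>L_{t+1}$. By (3) we have $s'\ge s_t$, so $v_{t+1}\ge(s_t-m_t)_+$.
- If $s_t<v_t$, then $x_{t+1}<U_{t+1}$. By (3) we have $s'\le s_t$, so $v_{t+1}\le s_t+m_t$.

For $\alpha\le2$ the function $x^{\alpha-1}$ is subadditive. Thus $A_t\le\alpha m_t^\alpha$, and Fact 4 finishes this case.

For $\alpha>2$ we obtain
$$A_t\le\alpha^2m_t^2(s_t+m_t)^{\alpha-2}\le\frac\zeta2s_t^\alpha+\alpha^2\left(\frac{4\alpha}{\sqrt\zeta}\right)^{\alpha-2}m_t^\alpha.$$
In the second inequality, the first summand suffices if $m_t\le s_t\sqrt\zeta/(3\alpha)$, and the second suffices otherwise. By Fact 4, $\sum_tm_t^\alpha\le p^{-\alpha}\mathrm{err}\le4\,\mathrm{err}$. Sum over $t$, rearrange, and use $(1-\zeta/2)^{-1}\le1+\zeta\le2$. ∎

The following claim is proved in Appendix A.

**Claim 7.** *REPLAN is tame.*

### 3.2 Robustification

In this subsection the deadlines are general. We give each job an energy budget equal to $R$ times the increase in the optimum caused by its arrival. We then slow the job down to stay within this budget.

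Discard jobs of zero workload and number the rest in order of arrival, breaking ties arbitrarily. Let $w_{\le j}$ consist of the first $j$ jobs. For a parameter $R>0$ define
$$\Delta_j=\mathrm{OPT}(w_{\le j})-\mathrm{OPT}(w_{\le j-1}),\qquad b_j=\frac{R\Delta_j}{w_j},\qquad\mu=\frac{\alpha-1}{2\alpha}\,(\alpha R)^{-1/(\alpha-1)}.$$
Let $a_j\ge0$ be functions with $\int a_j\le w_j$, and let $a=\sum_ja_j$. *Throttling* replaces $a_j$ by
$$f_j(t)=\theta_j(t)\,a_j(t),\qquad\text{where}\quad\theta_j(t)=\min\left\{1,\ \big(b_j/a(t)^{\alpha-1}\big)^{1/\alpha}\right\}$$
and $\theta_j(t)=1$ if $a(t)=0$. The *backlog* is the instance $Z$ with workload $Z_j=\int(a_j-f_j)$ in window $W_j$. Put $f=\sum_jf_j$.

The next lemma says that the energy saved pays for the backlog many times over. Its proof is in Appendix C.

**Lemma 8.** *We have $\|f\|^\alpha\le R\cdot\mathrm{OPT}(w)$ and $\|f\|^\alpha+\mu^{1-\alpha}\mathrm{OPT}(Z)\le\|a\|^\alpha$.*

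Scheduling the backlog with ON would lose a constant factor. To avoid this loss, we arrange that the relevant part of it is scheduled offline.

**The procedure THROTTLE$(\mathcal A)$.** The parameters are $\lambda>0$ and $\delta\in(0,1)$, and we set $R=5^\alpha\lambda^{1-\alpha}$. Simulate the online algorithm $\mathcal A$ on the real input, and let $(a_j)$ be its schedule. Let $\tau$ be the first time at which the jobs released so far have $N$-value above $\lambda\hat N$, with $\tau=\infty$ if this never happens. Jobs released strictly before $\tau$ are *early*.

1. Before $\tau$, run the sum of two schedules. The first is the throttled version $f$ of $\mathcal A$'s schedule. The second, $z'$, is the schedule of ON for the early jobs, with their full workloads and with each window cut to its first $\delta$-fraction. Both stop at $\tau$.
2. At $\tau$, take the backlog of the early jobs with $r_j+\delta|W_j|>\tau$. Compute an optimal schedule $z''$ for it, with each window cut to its last $(1-\delta)$-fraction.
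3. From $\tau$ on, run $\mathcal A$'s schedule plus $z''$.

The result is feasible. An early job with $r_j+\delta|W_j|\le\tau$ is completed by $z'$. For any other early job, the window used in step 2 starts after $\tau$, and $z''$ makes up the work lost to throttling. All remaining jobs are processed as in $\mathcal A$.

**Theorem 9.** *Let $\mathcal A$ be tame and let $\varepsilon\in(0,1]$. There are parameters, depending only on $\alpha$ and $\varepsilon$, for which THROTTLE$(\mathcal A)$ has cost at most*
$$\min\Big\{\mathrm{cost}(\mathcal A)+\varepsilon\max\{\mathrm{cost}(\mathcal A),\hat N^\alpha\},\ \ r(\alpha,\varepsilon)\,\mathrm{OPT}\Big\},$$
*where*
$$r(\alpha,\varepsilon)\le O(1)^\alpha(\alpha/\varepsilon)^{\alpha-1},\qquad r(\alpha,\varepsilon)=(1+o(1))K_\alpha\varepsilon^{1-\alpha}\ \text{ for fixed }\alpha\text{ as }\varepsilon\to0.\tag{4}$$

*Proof.* Let $N_0\le\min\{N,\lambda\hat N\}$ be the $N$-value of the early jobs. Let $a'$ and $a''$ be the parts of $a$ before and after $\tau$. Apply Lemma 8 to the early jobs and $a'$, and apply Facts 2 and 3. This gives
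$$\|f\|\le5\lambda^{-p}N_0,\qquad\|z'\|\le5\delta^{-p}N_0,\qquad\|z''\|^\alpha\le(1-\delta)^{1-\alpha}\mathrm{OPT}(Z).$$
Write the total speed as $s=s^\circ+z'$, and let $\nu=\mu/(1-\delta)$. By (1) with $\eta=\nu$ and the second part of Lemma 8,
$$\|s^\circ\|^\alpha=\|f\|^\alpha+\|a''+z''\|^\alpha\le(1+\nu)^{\alpha-1}\left(\|f\|^\alpha+\|a''\|^\alpha+\mu^{1-\alpha}\mathrm{OPT}(Z)\right)\le(1+\nu)^{\alpha-1}\|a\|^\alpha.$$

We account for $z'$ in two ways. The triangle inequality gives
$$\|s\|\le(1+\nu)^p\|a\|+5\delta^{-p}N_0.\tag{5}$$
Also, $z'$ vanishes after $\tau$, so $\|s\|^\alpha-\|s^\circ\|^\alpha\le(\|f\|+\|z'\|)^\alpha-\|f\|^\alpha$. The right side is nondecreasing in both norms. Therefore
$$\|s\|^\alpha\le(1+\nu)^{\alpha-1}\|a\|^\alpha+5^\alpha\lambda\left[\big(1+(\lambda/\delta)^p\big)^\alpha-1\right]\hat N^\alpha.\tag{6}$$

We turn to robustness. If $\tau=\infty$, then $\|s\|\le\|f\|+\|z'\|\le5(\lambda^{-p}+\delta^{-p})N$. Otherwise $N>\lambda\hat N$, so tameness gives $\|a\|\le5(\lambda^{-p}+1)N$, which we insert into (5). In both cases
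$$\|s\|^\alpha\le(1+\nu)^{\alpha-1}\big(1+2(\lambda/\delta)^p\big)^\alpha R\cdot\mathrm{OPT}.\tag{7}$$

Let $X=\max\{\|a\|,\hat N\}$. We give two choices of parameters that ensure $\|s\|^\alpha-\|a\|^\alpha\le\varepsilon X^\alpha$.

*Arbitrary $\alpha$ and $\varepsilon$.* Take $\delta=1/2$ and $\lambda=\varepsilon/(22\alpha)$. Then $\nu=2\mu\le\lambda$, and (5) gives $\|s\|\le\|a\|+11\lambda X$. Hence $\|s\|^\alpha-\|a\|^\alpha\le(e^{\varepsilon/2}-1)X^\alpha\le\varepsilon X^\alpha$. The factor in (7) is at most $2\cdot15^\alpha(22\alpha/\varepsilon)^{\alpha-1}$.

*Fixed $\alpha$ and small $\varepsilon$.* Take $\delta=\sqrt\varepsilon$, and choose $\lambda$ so that $R=(1+\varepsilon^{p/4})^{\alpha-1}K_\alpha\varepsilon^{1-\alpha}$. Then
$$(\alpha-1)\mu=\frac{\varepsilon}{1+\varepsilon^{p/4}},\qquad\lambda=O(\varepsilon),\qquad(\lambda/\delta)^p=O(\varepsilon^{p/2}).$$
By (6),
$$\|s\|^\alpha-\|a\|^\alpha\le\left(\frac1{1+\varepsilon^{p/4}}+O(\varepsilon^{p/2})\right)\varepsilon X^\alpha,$$
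which is at most $\varepsilon X^\alpha$ once $\varepsilon$ is small enough in terms of $\alpha$. The factor in (7) is $(1+O(\varepsilon^{p/4}))K_\alpha\varepsilon^{1-\alpha}$.

Use the second choice when it is valid and gives the smaller factor, and the first choice otherwise. ∎

### 3.3 Summary of the Algorithm

The complete algorithm is THROTTLE(REPLAN). Our main theorem follows from Theorems 6 and 9 and Claim 7. The short calculation is in Appendix A.

**Theorem 10.** *For uniform deadlines and every $\varepsilon\in(0,1]$, there is a deterministic online algorithm whose cost is, for all $\zeta\in(0,1]$ simultaneously, at most*
$$\min\Big\{(1+\varepsilon)(1+\zeta)\,\mathrm{OPT}+S(\alpha,\zeta)\,\mathrm{err},\ \ r(\alpha,\varepsilon)\,\mathrm{OPT}\Big\}.$$
*Here $r$ satisfies (4), and*
$$S(\alpha,\zeta)=\begin{cases}O(1/(\alpha-1))&\text{if }\alpha\le2,\\ O(\alpha)^\alpha\,\zeta^{1-\alpha/2}&\text{if }\alpha>2.\end{cases}$$

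Letting $\zeta\to0$ shows that the algorithm is $(1+\varepsilon)$-consistent. Setting both parameters to $\varepsilon/3$ gives a statement in the form of [3]. For fixed $\alpha$, the cost is then at most
$$\min\left\{(1+\varepsilon)\mathrm{OPT}+O\big(\varepsilon^{-\max\{0,\alpha/2-1\}}\big)\,\mathrm{err},\ \ O\big(\varepsilon^{1-\alpha}\big)\,\mathrm{OPT}\right\}.$$

### 3.4 Other Extensions

Theorem 9 does not require uniform deadlines. In Appendix D we apply it to a different tame algorithm and obtain the following.

**Theorem 11.** *For general deadlines and every $\varepsilon\in(0,1]$, there is a deterministic online algorithm of cost at most*
$$\min\Big\{(1+\varepsilon)\big(\mathrm{OPT}^{1/\alpha}+6\,\mathrm{err}_*^{1/\alpha}\big)^\alpha,\ \ r(\alpha,\varepsilon)\,\mathrm{OPT}\Big\},$$
*where $r$ satisfies (4).*

By (1) with $\eta=\zeta/(2\alpha)$, the first term is at most $(1+\varepsilon)(1+\zeta)\big(\mathrm{OPT}+6^\alpha(2\alpha/\zeta)^{\alpha-1}\mathrm{err}_*\big)$ for every $\zeta\in(0,1]$. The order $\zeta^{1-\alpha}$ is worse than in Theorem 10. Appendix B shows that it is optimal for the smaller error $\mathrm{err}_*$.

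## References

1. A. Antoniadis, P. Jabbarzade Ganje, G. Shahkarami. A novel prediction setup for online speed-scaling. SWAT 2022. arXiv:2112.03082.
2. E. Balkanski, N. Perivier, C. Stein, H.-T. Wei. Energy-efficient scheduling with predictions. NeurIPS 2023. arXiv:2402.17143.
3. É. Bamas, A. Maggiori, L. Rohwedder, O. Svensson. Learning augmented energy minimization via speed scaling. NeurIPS 2020. Full version: arXiv:2010.11629.
4. N. Bansal, T. Kimbrel, K. Pruhs. Speed scaling to manage energy and temperature. J. ACM 54(1), 2007.
5. Z. Benomar, V. Perchet. Pareto-optimal non-clairvoyant scheduling with predictions. arXiv:2610.32503, 2026.
6. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
7. G. H. Hardy, J. E. Littlewood. A maximal theorem with function-theoretic applications. Acta Math. 54, 1930.
8. Y. Lin, Y. Hu, G. Qu, T. Li, A. Wierman. Bounded-regret MPC via perturbation analysis: prediction error, constraints, and nonlinearity. arXiv:2210.12312, 2022.
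9. T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. ICML 2018.
10. M. Purohit, Z. Svitkina, R. Kumar. Improving online algorithms via ML predictions. NeurIPS 2018.
11. J. Salehi, Z.-L. Zhang, J. Kurose, D. Towsley. Supporting stored video: reducing rate variability and end-to-end resource requirements through optimal smoothing. IEEE/ACM Trans. Networking 6(4), 1998.
12. A. Wei, F. Zhang. Optimal robustness-consistency trade-offs for learning-augmented online algorithms. NeurIPS 2020.
13. F. Yao, A. Demers, S. Shenker. A scheduling model for reduced CPU energy. FOCS 1995.

## A Omitted Proofs from Section 3

*Proof of Claim 7.* We first show that REPLAN keeps pace with every known deadline:
$$s_t\ge\frac{L_k-x_t}{k-t}\qquad\text{for }t<k\le\min\{t+D,T\}.\tag{8}$$
For such $k$ we have $L^t_k=L_k\le U_{t+1}$. Let $k'>t$ be the first time at which the plan meets its upper barrier. By (3), the slopes of the plan before $k'$ are at most $s_t$. At time $\min\{k,k'\}$ the plan has height at least $L_k$. This proves (8).

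By (8), for fixed $k\ge D$, the ratio $(L_k-x_t)/(k-t)$ is nonincreasing over $k-D\le t<k$. At $t=k-D$ it is at most $(L_k-L_{k-D})/D$. For $k<D$ we have $L_k=0$. Hence, for all $k$ as in (8),
$$\frac{L_k-x_t}{k-t}\le\rho_t:=\frac1D\sum_{t-2D<i\le t}w_i.$$

Next we bound $s_t$ from above. Let $s^*$ and $\hat s$ be the slopes of the optimal paths from $(0,0)$ for $w$ and $\hat w$. Let $k>t$ be the first time at which the plan meets its lower barrier. By (3), $s_t\le(L^t_k-x_t)/(k-t)$. If $k\le t+D$, this is at most $\rho_t$. If $k>t+D$, then
$$L^t_k-x_t=(L_{t+D}-x_t)+\sum_{t<i\le k-D}\hat w_i\le D\rho_t+\sum_{i=t}^{k-1}\hat s_i.$$

Let $u$ be any slot with $|u-t|<D$. The jobs counted in $\rho_t$ have their windows inside $[u-3D,u+2D]$. If $k>t+D$, we also have $k-(u-D)\le3(k-t)$. In both cases,
$$s_t\le h_u:=\frac1D\sum_{i=u-3D}^{u+2D-1}s^*_i+3(M\hat s)_{u-D}.$$
The triangle inequality and Fact 4 give $\|h\|\le5N+3\hat N/p$.

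View $h$ as a step function on $[0,T]$. Whenever job $j$ is processed in slot $t$, we have $s_t\le\inf_{W_j}h$. A unit of work done in slot $t$ costs $s_t^{\alpha-1}$. By (2), the total cost is therefore at most $N\|h\|^{\alpha-1}$. Its $\alpha$-th root is at most $5^pN+(3/p)^pN^{1/\alpha}\hat N^p$, and $(3/p)^p\le3$ for $0<p\le1$. ∎

*Proof of Theorem 10.* Define $\varepsilon'\in[\varepsilon/e,\varepsilon]$ by $\varepsilon'\exp\big((\varepsilon')^{1/(\alpha-1)}\big)=\varepsilon$. Apply Theorem 9 to REPLAN with parameter $\varepsilon'$. Since $\varepsilon'\ge\varepsilon/e$ and $\varepsilon'/\varepsilon\to1$ as $\varepsilon\to0$, the robustness satisfies (4).

Theorem 6 gives $\mathrm{cost}(\text{REPLAN})\le Y:=(1+\zeta)\mathrm{OPT}+S_0\,\mathrm{err}$, where $S_0$ is the coefficient stated there. We also have $\hat N\le N+\mathrm{err}^{1/\alpha}$. Inequality (1) with $\eta=(\varepsilon')^{1/(\alpha-1)}/\alpha$ turns this into
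$$\varepsilon'\hat N^\alpha\le\varepsilon\,\mathrm{OPT}+e\alpha^{\alpha-1}\mathrm{err}.$$
The cost is thus at most $Y+\varepsilon'\max\{Y,\hat N^\alpha\}\le(1+\varepsilon)Y+e\alpha^{\alpha-1}\mathrm{err}$. The theorem follows with $S=2S_0+e\alpha^{\alpha-1}$. ∎

## B Impossibility Results

Both theorems in this section concern algorithms for uniform deadlines whose guarantees hold for all $D$ and $T$. They cover randomized algorithms with guarantees in expectation. Indeed, replacing each $s_j(t)$ by its expectation gives a feasible deterministic online algorithm, and by convexity this does not raise the cost. We may therefore assume that the algorithm is deterministic.

If integer workloads are required, as in [3], scale the instances below by a large factor and round down. The effect of rounding vanishes as the factor grows.

As in the two-job construction of [3], the first proof uses that a correct prediction cannot be distinguished from one whose later jobs never arrive. To get the exact constant, we use a slowly rising workload and apply robustness to all of its prefixes.

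**Theorem 12.** *If an algorithm is $(1+\varepsilon)$-consistent and $r$-robust, then*
$$r\ge K_\alpha\left(\frac1\varepsilon-\frac{\alpha+1}{(\alpha-1)^2}\right)_+^{\alpha-1}.$$

*Proof.* Let $c=(r\alpha^\alpha)^{1/(\alpha-1)}/(\alpha+1)$. For a large integer $n$, set $D=\lceil cn\rceil$ and $T=n+D$. The prediction is
$$\hat w_i=\int_i^{i+1}(t/n)^{1/\alpha}\,dt\quad(0\le i<n),\qquad\hat w_n=D.$$
Let $s_i$ be the work done in slot $i$ when this prediction is correct.

*Robustness.* For $k\le n$, consider the real instance consisting of jobs $0,\dots,k-1$ only. Before time $k$, the algorithm behaves as it does on $\hat w$. By subadditivity of $N$, the optimum of this instance is at most $D^{1-\alpha}(\sum_{i<k}\hat w_i)^\alpha$. With $\sigma_i=(i+1)/n$, we get
$$\sum_{i<k}s_i^\alpha\le r(cn)^{1-\alpha}\left(\frac{\alpha n}{\alpha+1}\right)^\alpha\left(\frac kn\right)^{\alpha+1}=\frac n{\alpha+1}\left(\frac kn\right)^{\alpha+1}\le\sum_{i<k}\sigma_i^\alpha.\tag{9}$$
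Let $G(x)=\alpha x-x^\alpha$. Since $G$ is a concave function of $x^\alpha$,
$$G(s_i)\le G(\sigma_i)+(\sigma_i^{1-\alpha}-1)(s_i^\alpha-\sigma_i^\alpha).$$
The weights $\sigma_i^{1-\alpha}-1$ are nonnegative and nonincreasing for $i<n$. Summation by parts and (9) give $\sum_{i<n}G(s_i)\le\sum_{i<n}G(\sigma_i)$.

*Consistency.* All sums below are over $i<n$. Running each job $i<n$ in slot $i$ and the last job at speed $1$ shows that $\mathrm{OPT}(\hat w)\le D+\sum\hat w_i^\alpha$. At time $n$ the algorithm has $D+\sum(\hat w_i-s_i)$ work left and $D$ time to do it. By convexity, its total cost is at least $\sum s_i^\alpha+D+\alpha\sum(\hat w_i-s_i)$. Consequently,
$$\varepsilon\Big(D+\sum\hat w_i^\alpha\Big)\ge\sum\big(G(\hat w_i)-G(s_i)\big)\ge\sum\big(G(\hat w_i)-G(\sigma_i)\big).$$
Divide by $n$ and let $n\to\infty$ to obtain
$$\varepsilon\left(c+\frac12\right)\ge\int_0^1\big(G(t^{1/\alpha})-G(t)\big)\,dt=\frac{(\alpha-1)^2}{2(\alpha+1)}.$$
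Substituting the value of $c$ proves the theorem. ∎

For $\alpha\ge2$ and $\varepsilon\le1/6$, this bound is at least $(\alpha/(32\varepsilon))^{\alpha-1}$. In that range the first estimate in (4) is therefore also tight, up to the constant in the base.

**Theorem 13.** *Fix $\alpha>1$ and let $\zeta\to0$.*

*(a) If an algorithm always has cost at most $(1+\zeta)\mathrm{OPT}+S\,\mathrm{err}$, then $S=\Omega(\zeta^{-\max\{0,\alpha/2-1\}})$.*

*(b) If an algorithm always has cost at most $(1+\zeta)\mathrm{OPT}+S\,\mathrm{err}_*$, then $S=\Omega(\zeta^{1-\alpha})$.*

*Proof.* Let $B(x,y)=x^\alpha-y^\alpha-\alpha y^{\alpha-1}(x-y)\ge0$. Suppose that a schedule $s^*$ has no surplus work and has the property in Fact 1. Every schedule $s$ of the same instance then satisfies $\int s\,(s^*)^{\alpha-1}\ge\|s^*\|^\alpha$, and so
$$\|s\|^\alpha-\|s^*\|^\alpha\ge\int B(s(t),s^*(t))\,dt.$$
In particular, $s^*$ is optimal. If $s^*=y$ on slot $0$ and the algorithm does $x$ work in that slot, Jensen's inequality shows that its cost exceeds the optimum by at least $B(x,y)$. In each part we use two real instances, $\hat w$ and $w$, with the same prediction and the same first job. They lead to the same $x$.

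(a) Take $D=2$, $\hat w=(1,2)$ and $w=(1,2-3\eta)$, where $0<\eta\le1/2$. The optimal speeds are constant on $[0,3]$ and equal $1$ and $1-\eta$ respectively. The second derivative of $x^\alpha$ is bounded below by a positive constant on $[1/2,1]$. Comparing $x$ with $1-\eta/2$ therefore gives $\max\{B(x,1),B(x,1-\eta)\}\ge c\eta^2$, with $c>0$ depending only on $\alpha$. Hence
$$c\eta^2\le3\zeta+S(3\eta)^\alpha.$$
Choose $\eta=1/2$ if $\alpha\le2$, and $\eta=\sqrt{6\zeta/c}$ if $\alpha>2$.

(b) Take $D\ge2$, $\hat w=(2,0,2D)$ and $w=(2,2,2D)$. The optimal speed for $\hat w$ is $1$ on $[0,2]$ and $2$ on $[2,D+2]$. For $w$ it is $2$ throughout, and $\mathrm{err}_*=2^\alpha D^{1-\alpha}$. With $c=\min_{x\ge0}\max\{B(x,1),B(x,2)\}>0$ we get
$$c\le\zeta\,2^\alpha(D+2)+S\,2^\alpha D^{1-\alpha}.$$
Choose $D=\lfloor c/(2^{\alpha+1}\zeta)\rfloor-2$. ∎

## C The Throttling Lemma

We prove Lemma 8 in three steps. We first express $\Delta_j$ through a greedy admission process. We then use this to limit the amount of work that has a small budget. Finally we compare backlog and savings by duality.

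For a vector $q$ indexed by jobs and a set $F$ of times, write $q(F)=\sum_{j:W_j\subseteq F}q_j$. Fix a speed $\sigma>0$. Go through the jobs in order, and admit the largest amount $q_j(\sigma)\in[0,w_j]$ of job $j$ for which the admitted work satisfies $q(I)\le\sigma|I|$ for every closed interval $I$. Only intervals between a release time and a deadline matter, so $q_j$ is continuous in $\sigma$. Considering connected components, we get
$$q(F)\le\sigma|F|\qquad\text{for every finite union }F\text{ of closed intervals.}\tag{10}$$

**Claim 14.** *$\displaystyle\Delta_j=\int_0^\infty\big(w_j-q_j(\sigma)\big)\,\alpha(\alpha-1)\sigma^{\alpha-2}\,d\sigma$.*

*Proof.* Restrict $w$ and $q$ to the first $k$ jobs, and let $s^*$ be the optimal speed for these jobs. We show that
$$\sum_{j\le k}\big(w_j-q_j(\sigma)\big)=\int(s^*(t)-\sigma)_+\,dt.\tag{11}$$

Let $F$ be the closure of $\{s^*>\sigma\}$. By Fact 1, every job processed in $F$ has its whole window in $F$. So the right side of (11) equals $w(F)-\sigma|F|$. By (10) this is at most $w(F)-q(F)$, which is at most the left side.

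The reverse inequality is the usual uncrossing argument for polymatroids [6]. Call $F$ *tight* if (10) holds with equality. If $F$ and $F'$ are tight, then so is their union, because
$$q(F\cup F')\ge q(F)+q(F')-q(F\cap F')\ge\sigma|F\cup F'|.$$
Every job with $q_j<w_j$ has its window in a tight interval. Let $F$ now be the union of one such interval for each of these jobs. The left side of (11) equals $w(F)-q(F)=w(F)-\sigma|F|$. This is at most $\int_F(s^*-\sigma)$, which is at most the right side.

Multiply (11) by $\alpha(\alpha-1)\sigma^{\alpha-2}$ and integrate over $\sigma$. The right side becomes $\mathrm{OPT}(w_{\le k})$. Subtracting the identities for $k=j$ and $k=j-1$ proves the claim. ∎

For $\pi,b\ge0$ and $\xi>0$, define
$$g(\pi,\xi)=\Big((\pi/\xi)^{\alpha/(\alpha+1)}-1\Big)_+,\qquad\ell(\pi,b)=\int_b^\infty g(\pi,\xi)\,d\xi.$$
Then $\ell(\pi,b)=0$ for $b\ge\pi$, and $\ell(\pi,b)=\alpha\pi-(\alpha+1)(\pi^\alpha b)^{1/(\alpha+1)}+b$ for $b\le\pi$.

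**Claim 15.** *Let $h\ge0$ be a step function of bounded support, and let $\pi_j=(\inf_{W_j}h)^{\alpha-1}$. Then*
$$\sum_jw_j\,\ell(\pi_j,b_j)\le(\alpha-1)\,\mu\,\|h\|^\alpha.$$

*Proof.* Put $\sigma(\xi)=(\xi/(\alpha R))^{1/(\alpha-1)}$ and $\varphi_j(\xi)=1-q_j(\sigma(\xi))/w_j\in[0,1]$. After a change of variable, Claim 14 says that $\int_0^\infty\varphi_j=b_j$. The function $g(\pi_j,\cdot)$ is integrable and nonincreasing, so
$$\int_0^\infty g(\pi_j,\xi)\varphi_j(\xi)\,d\xi\le\int_0^{b_j}g(\pi_j,\xi)\,d\xi.$$
Equivalently,
$$w_j\,\ell(\pi_j,b_j)\le\int_0^\infty g(\pi_j,\xi)\,q_j(\sigma(\xi))\,d\xi.\tag{12}$$

Fix $\xi$ and a level $y>0$. On the union of the windows with $g(\pi_j,\xi)>y$, we have $g(h(t)^{\alpha-1},\xi)>y$ almost everywhere. Apply (10) to this union and integrate over $y$. This gives
$$\sum_jg(\pi_j,\xi)\,q_j(\sigma(\xi))\le\sigma(\xi)\int g\big(h(t)^{\alpha-1},\xi\big)\,dt.\tag{13}$$

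For fixed $t$ with $h(t)>0$, the substitution $\xi=(h(t)u)^{\alpha-1}$ yields
$$\int_0^\infty\sigma(\xi)\,g\big(h(t)^{\alpha-1},\xi\big)\,d\xi=\frac{(\alpha-1)\,h(t)^\alpha}{(\alpha R)^{1/(\alpha-1)}}\int_0^1\Big(u^{\frac{\alpha-1}{\alpha+1}}-u^{\alpha-1}\Big)du=(\alpha-1)\,\mu\,h(t)^\alpha,$$
because the last integral equals $\frac{\alpha+1}{2\alpha}-\frac1\alpha=\frac{\alpha-1}{2\alpha}$. Both sides vanish if $h(t)=0$. Now sum (12) over $j$, apply (13), and exchange the order of integration. ∎

*Proof of Lemma 8.* Let $y(t)=a(t)^{\alpha-1}$. Jensen's inequality with weights $a_j(t)/a(t)$ gives
$$f(t)^\alpha\le\sum_ja_j(t)\,y(t)\,\theta_j(t)^\alpha=\sum_ja_j(t)\min\{y(t),b_j\}.$$
Integrating, we get $\|f\|^\alpha\le\sum_jw_jb_j=R\cdot\mathrm{OPT}(w)$. This is the first statement. The same inequality bounds the savings:
$$\|a\|^\alpha-\|f\|^\alpha\ge\sum_j\int a_j(t)\,(y(t)-b_j)_+\,dt.\tag{14}$$

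We claim that for every $\pi\ge0$, every job $j$ and every time $t$,
$$\alpha\pi\,(1-\theta_j(t))-(y(t)-b_j)_+\le\ell(\pi,b_j).\tag{15}$$
Drop $j$ and $t$ from the notation. If $y\le b$, the left side is zero. Otherwise $\theta^\alpha y=b$, and there are two cases.

- If $b\le\pi$, the weighted AM–GM inequality gives $\alpha\pi\theta+y\ge(\alpha+1)(\pi^\alpha b)^{1/(\alpha+1)}$. This rearranges to (15).
- If $b>\pi$, then $y-b=b(\theta^{-\alpha}-1)\ge\alpha b(1-\theta)\ge\alpha\pi(1-\theta)$. So the left side is at most zero.

Let $z^*$ be the optimal speed for the backlog $Z$. Take $h=z^*/\mu$, and define $\pi_j$ as in Claim 15. The equality case of (2) gives $\sum_j\pi_jZ_j=\mu^{1-\alpha}\mathrm{OPT}(Z)$.

Multiply (15) for $\pi=\pi_j$ by $a_j(t)$, integrate over $t$, and sum over $j$. Using (14), the bound $\int a_j\le w_j$, and Claim 15, we obtain
$$\alpha\mu^{1-\alpha}\mathrm{OPT}(Z)-\big(\|a\|^\alpha-\|f\|^\alpha\big)\le\sum_jw_j\,\ell(\pi_j,b_j)\le(\alpha-1)\mu^{1-\alpha}\mathrm{OPT}(Z).$$
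This is the second statement. ∎

## D General Deadlines

We use the direct analogue of the algorithm LAS-Trust of [3]. Compute an optimal schedule $(\hat s_j)$ of $\hat w$ as in Fact 1. When job $j$ arrives, let $u_j=\min\{w_j,\hat w_j\}$. Process this amount at speed $(u_j/\hat w_j)\hat s_j(t)$, read as zero if $\hat w_j=0$. Pass the remaining work $w_j-u_j$ to ON.

*Proof of Theorem 11.* Let $a$ be the total speed of this algorithm, and let $a^\circ\le\hat s$ be the speed of the part that follows the prediction. By Fact 1 and (2),
$$\|a^\circ\|^\alpha\le\int a^\circ\hat s^{\alpha-1}=\sum_ju_j\Big(\inf_{W_j}\hat s\Big)^{\alpha-1}\le N\hat N^{\alpha-1}.$$
The part handled by ON has norm at most $5N(w-u)\le5N$. Hence the algorithm is tame.

Let $E=\mathrm{err}_*^{1/\alpha}$. Then $N(w-u)\le E$ and $\hat N\le N+E$, so
$$\max\{\|a\|,\hat N\}\le\hat N+5E\le N+6E.$$
Theorem 9 now gives cost at most $\min\{(1+\varepsilon)(N+6E)^\alpha,\ r(\alpha,\varepsilon)\,\mathrm{OPT}\}$. ∎
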